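# Beyond Wide Gaps: No Consistent Clustering Function Approximates $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-means optimum violates Kleinberg's consistency axiom. Kłopotek showed that the conflict disappears on data with wide gaps between clusters, and asked what survives when the gaps narrow. One might hope for a function that is consistent on all data and loses only a constant factor in the $k$-means cost. We prove that for every $k\ge5$ no deterministic function of this kind exists, even if the cost is measured on Euclidean data only. No other axiom is assumed, and consistency may be weakened to Kłopotek's lower-bounded consistency. If the function also returns the variational $k$-separation whenever one exists, then on some Euclidean dataset of $n$ points it loses a factor of at least $\sqrt{n-2k}/72$.

## 1 Introduction

A clustering method can be judged by the cost of its output or by the axioms it obeys. The most popular cost is that of $k$-means. The most debated axiom is Kleinberg's consistency [5], which says that making the clusters tighter and moving them apart must not change the result. The exact minimizer of the cost violates the axiom.

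Kłopotek [7] reconciled the two on *variationally separable* data, where every squared distance between clusters exceeds twice the cost of the clustering. He proposed two continuations: narrowing the gaps, and measuring the conflict on data that lack them. We measure it by the cost that must be given up in order to keep the axiom on all data. Counterexamples for the exact minimizer do not settle this, because an approximation algorithm may answer differently on each of them.

Section 2 reviews earlier work. Section 3 shows how a consistent function puts a price on splitting a set. Section 4 treats functions that detect variational separation. Sections 5 and 6 remove that assumption, and Section 7 lists what remains open.

The main contributions are two lower bounds, valid for each $k\ge5$.

* A consistent function that detects variational separation has approximation ratio $\Omega(\sqrt n)$. Widening the gaps by a constant factor does not help (Theorem 5).
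* No consistent function has a bounded approximation ratio (Theorem 12). The function may depend on the scale and on the names of the points, may separate copies of a point, and need not be computable.

## 2 Previous Work

Let $S$ be a set of $n$ points. A *pseudo-distance* $d$ assigns a positive number to each unordered pair of distinct points. No triangle inequality is required. We work with $D=d^2$ and call its values distances. The $k$-means cost of a set $C$ and of a partition $\Gamma$ is
$$Q(C,D)=\frac1{|C|}\sum_{\{i,l\}\subseteq C}D(i,l),\qquad Q(\Gamma,D)=\sum_{C\in\Gamma}Q(C,D).$$

A *$k$-clustering function* $f$ maps every $D$ to a partition of $S$ into $k$ nonempty clusters. A *$\Gamma$-transformation* of $D$ is any $D'$ with $D'\le D$ inside the clusters of $\Gamma$ and $D'\ge D$ between them. The function is *consistent* if $f(D')=f(D)$ for every $f(D)$-transformation $D'$ of $D$. It is *lower-bounded consistent* [7] if this is required only when $\min D'\ge\min D$.

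Kleinberg [5] proved that consistency, scale-invariance and richness are incompatible, and that the exact optimizers of $k$-means and $k$-median are inconsistent. For fixed $k$ the axioms can be met, for example by single linkage and by min-sum clustering, see Bosagh Zadeh and Ben-David [1]. The conflict with $k$-means is examined further in [8]. Cohen-Addad et al. [2] avoid it by weakening the axiom, while [6, 7] restrict the data. The counterexamples for $k$-means in this literature concern particular algorithms, whereas our bounds cover all functions.

Some of our tools are borrowed in spirit. Threshold prices, and lower bounds on approximation derived from monotonicity, are standard in mechanism design [4]. Ramsey's theorem was used to make an arbitrary algorithm order-invariant by Yao [10] and by Naor and Stockmeyer [3].

## 3 The Price of a Split

Recall that $D$ is *ultrametric* if $D(x,z)\le\max(D(x,y),D(y,z))$ for all distinct $x,y,z$. In that case $\sqrt D$ is Euclidean. Indeed, $D$ is the path metric on the leaves of a tree, and each edge of length $w$ can be drawn with length $\sqrt w$ along its own coordinate axis.

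**Definition 1.** The function $f$ *has ratio* $\rho\ge1$ if $Q(f(D),D)\le\rho\,Q(\Gamma,D)$ for every ultrametric $D$ and every $k$-partition $\Gamma$.

Every $\rho$-approximation of Euclidean $k$-means therefore has ratio $\rho$. For comparison with the lower bounds, we record what a variant of min-sum clustering achieves.

**Theorem 1.** Let $F(\Gamma)$ be the sum of $D(i,l)^2$ over the pairs inside clusters. Minimizing $F$, with ties broken by a fixed order of the partitions, is consistent and is a $\sqrt{kn}$-approximation of Euclidean $k$-means.

*Proof.* A $\Gamma$-transformation does not decrease $F(\Gamma')-F(\Gamma)$ for any $\Gamma'$, which gives consistency. By Cauchy–Schwarz, $Q^2\le kF/2$. For Euclidean data, $D(i,l)\le2Q(C,D)$ whenever $i,l\in C$, so $F\le2nQ^2$. Apply the first inequality to the minimizer of $F$ and the second to the minimizer of $Q$. ∎

*From now on $k\ge5$, $n\ge2k$, and $f$ is lower-bounded consistent and has ratio $\rho$.*

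It is convenient to allow the distances $0$ and $\infty$. Fix a nonprincipal ultrafilter on the positive integers. Put $D^{(j)}=\min(\max(D,1/j),j)$, and let $f(D)$ be the limit of $f(D^{(j)})$ along the ultrafilter. Truncation preserves ultrametrics and $\Gamma$-transformations, and costs converge, so the extension still has ratio $\rho$.

If $D$ has a zero entry, then $\min D^{(j)}=1/j$. Hence *every* $f(D)$-transformation of such a $D$ preserves $f(D)$. All inputs that we transform below have a zero entry.

The parts of a partition are the *blobs* of $D$ if $D$ is zero inside them and positive between them. They are the *components* of $D$ if $D$ is finite inside them and infinite between them. To *collapse* a set is to make its internal distances zero.

**Theorem 2.** Let $D$ have a zero entry.

(a) If $D$ consists of at most $k$ blobs, every cluster of $f(D)$ lies in a blob. With exactly $k$ blobs, the clusters are the blobs.

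(b) If $D$ consists of at most $k$ components, every cluster lies in a component.

(c) If in (b) a component consists of two blobs and contains at least two clusters, then no cluster meets both blobs.

*Proof.* (a) First give all pairs from different blobs one small positive distance. This input is ultrametric and has optimum $0$, so its clusters lie in blobs. Raising these distances to those of $D$ preserves the output.

(b) Lower the finite distances inside clusters to $0$, and raise the finite distances between clusters to a common positive value. The result is ultrametric and has a finite optimum. Hence no cluster contains an infinite distance.

(c) Collapse each cluster outside the component and move these clusters infinitely far apart. At most $k$ blobs remain, so (a) applies. ∎

We call a component *whole* if it is a cluster, and *split* otherwise.

Reserve $k-1$ disjoint pairs of points $O_0,\dots,O_{k-2}$, and let $S_0$ be the rest of $S$. A *configuration* is a finite nonnegative distance $D$ on a nonempty set $A\subseteq S_0$. We extend it to an input $[D;t,u]$ on $S$ as follows.

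* The *reservoir* $O_0\cup(S_0\setminus A)$ and all pairs $O_i$ are collapsed.
* $O_1$ is at distance $t$ from $O_2$, and both are at distance $3u/4$ from $O_3$.
* All remaining distances are infinite.

We always take $u=\infty$ or $t=0$. The cluster $O_1\cup O_2$ costs $t$, and for $t=0$ the cluster $O=O_1\cup O_2\cup O_3$ costs $u$. For finite $t$, the input $[D;t,\infty]$ has $k-1$ components, so exactly one of them is split.

**Definition 2.** The *price* $\tau(D)$ is the supremum of the finite $t\ge0$ for which $f[D;t,\infty]$ splits $A$, or $0$ if there is none. If $f[D;0,\infty]$ splits $A$ into $C$ and $C'$, then $C|C'$ is the *cut* of $D$, and $C,C'$ are its *sides*.

By consistency, a split at $t$ persists at all smaller $t$. For disjoint nonempty $U,V\subseteq A$, let $D_{U|V}$ be the configuration on $U\cup V$ that equals $D$ on $U\times V$ and is zero elsewhere.

**Theorem 3.** Let $D,D'$ be configurations on $A$.

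(a) If $D\le D'$, then $\tau(D)\le\tau(D')$. The same holds if $D$ has the cut $C|C'$ and $D\le D'$ on $C\times C'$.

(b) If $D$ is ultrametric, then $\tau(D)\le\rho\,Q(A,D)$.

(c) If $U,V$ partition $A$ and $D\ge\alpha>0$ on $U\times V$, then $\tau(D)\ge\alpha\min(|U|,|V|)/(2\rho)$. In particular, $D$ has a cut.

*Proof.* (a) If $A$ is whole in $f[D';t,\infty]$, it stays whole when $D'$ is lowered to $D$. For the second claim, collapsing the sides preserves the split, so $\tau(D)\le\tau(D_{C|C'})\le\tau(D')$.

(b) An output that splits $A$ costs at least $t$. Separating $O_1$ from $O_2$ instead costs $Q(A,D)$.

(c) By (a), we may take $U,V$ to be blobs at distance $\alpha$. If $A$ is whole, then $\alpha\min(|U|,|V|)/2\le Q(A,D)\le\rho t$. ∎

**Definition 3.** Let $W,Y\subseteq A$ be disjoint, with $\emptyset\ne W\ne A$, and let $0<\alpha\le1$. We write $p_A(W,Y,\alpha)$ for the price of the configuration with blobs $W$ and $A\setminus W$ in which $W$ is at distance $1$ from $Y$ and at distance $\alpha$ from the rest of $A\setminus W$.

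By Theorem 3, the price of separating two blobs grows with their size. Both lower bounds contradict this by peeling points off a blob without lowering the price.

Let $A$ be the disjoint union of $Z_0$ and $\{x_1,\dots,x_m\}$, with $|Z_0|\ge m$, and let $0<\beta\le1$. Put $R_i=\{x_1,\dots,x_i\}$ and $P_i=\{x_{i+1},\dots,x_m\}$. The *$i$-th peeling configuration* has the three blobs $\{x_i\}$, $P_i$ and $Z_0\cup R_{i-1}$. Two points of different blobs are at distance $\beta$ if one of them lies in $Z_0$, and at distance $1$ otherwise.

**Theorem 4.** Let $j<m$. If for every $1\le i\le j$ the cut of the $i$-th peeling configuration is $P_i\,|\,A\setminus P_i$, then
$$p_A(P_j,R_j,\beta)\ge \frac{m\beta}{2\rho}.$$

*Proof.* The $i$-th configuration dominates the one defining $p_A(P_{i-1},R_{i-1},\beta)$. Across its cut it equals the one defining $p_A(P_i,R_i,\beta)$. By Theorem 3(a), these prices are nondecreasing in $i$. Theorem 3(c) gives the bound at $i=0$. ∎

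The difficulty is to identify these cuts. The function is free to divide a blob between the two sides, and we must show that it does not misplace even one point.

## 4 The Cost of Detecting Variational Separation

**Definition 4.** Let $\gamma\ge2$. A $k$-partition $\Gamma$ with no one-point cluster is a *$\gamma$-separation* of $D$ if all distances between its clusters exceed $\gamma Q(\Gamma,D)$. The function $f$ *detects $\gamma$-separation* if $f(D)=\Gamma$ whenever this holds.

For $\gamma=2$ this is the variational $k$-separation of [7]. Single linkage is consistent and detects it: if the smallest distance between clusters is $g>2Q$, then no cluster divides into two parts at mutual distance at least $g$, as it would cost at least $g/2$. Since the inequality in Definition 4 is strict, detection carries over to inputs with zero and infinite entries.

**Theorem 5.** If $f$ detects $\gamma$-separation, then $\rho>\sqrt{n-2k}/(18\gamma^2)$.

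*Proof.* Otherwise $N=|S_0|\ge300\gamma^4\rho^2$. Put
$$A=S_0,\qquad \beta=\frac1{3\gamma},\qquad m=\lfloor\beta N/2\rfloor,\qquad \ell=6\gamma\rho .$$
Then $|Z_0|\ge N/2$ and $m\le\beta|Z_0|$. Let $D$ be a peeling configuration with blobs $\{x\},P,Z$, where $Z\supseteq Z_0$ and $|P|>2\ell$. Let $C_1|C_2$ be its cut. Note that
$$Q(B\cup\{x\},\cdot)\le\beta+m/|Z_0|\le2\beta \tag{1}$$
for every set $B$ with $Z_0\subseteq B\subseteq A\setminus\{x\}$, once $B$ is collapsed.

*The cut nearly separates $P$ from $Z$.* Let $\Gamma=f[D;0,1]$. Suppose $O$ is whole. Collapsing $O$ leaves $k$ blobs, so $\{x\},P,Z$ are clusters of $\Gamma$. In $[D;0,1]$, move $P$ infinitely far away. The partition obtained from $\Gamma$ by joining $x$ to $Z$ and detaching $O_3$ now has cost at most $2\beta$ and gap $3/4>2\beta\gamma$. This is a $\gamma$-separation different from $\Gamma$, a contradiction.

So $O$ is split. By Theorem 2(c), we may raise $u$ to $\infty$, which shows that $C_1,C_2$ are clusters of $\Gamma$. Suppose a side $C$ meets both $P$ and $Z$. In $[D;0,1]$, shrink $C$ to the two blobs $C\cap P$ and $C\setminus P$ at distance $\beta$. Collapse the other side and move it infinitely far away. This input is ultrametric and has optimum at most $1$, so
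$$\min(|C\cap P|,|C\cap Z|)\le2\rho/\beta=\ell.$$
As $|P|,|Z|>2\ell$, we can number the sides so that $Z'=Z\cap C_1$ and $P'=P\cap C_2$ have at most $\ell$ points each.

*The cut is exact.* Suppose $Z'\ne\emptyset$. In $[D;0,\infty]$, collapse $C_1\setminus Z'$ and $C_2$, and raise the distances between these two sets to $1$. Transferring $Z'$ to $C_2$ gives a partition with gap at least $\beta$ and cost at most
$$\frac{\ell(\ell+1)}{|Z_0|}\le\frac{39\gamma^2\rho^2}{150\gamma^4\rho^2}<\frac\beta\gamma .$$
This contradicts detection, so $Z\subseteq C_2$.

Suppose $x\in C_1$. Collapse $C_2$ and raise its distances to $C_1\setminus\{x\}$ to $1$. By (1), transferring $x$ to $C_2$ gives a $\gamma$-separation, again a contradiction. So $Z\cup\{x\}\subseteq C_2$. Collapsing $Z\cup\{x\}$ leaves $k$ blobs, and Theorem 2(a) gives $C_1=P$.

*Conclusion.* We have $m\ge50\gamma^3\rho^2-1>52\gamma^2\rho^2$. Apply Theorem 4 with $|P_j|=\lfloor2\ell\rfloor+1\le13\gamma\rho$. In the configuration defining $p_A(P_j,R_j,\beta)$, the set $A$ costs at most $2\beta|P_j|$. Detection keeps $A$ whole when $t>2\gamma\beta|P_j|$. Hence $m\beta/(2\rho)\le2\gamma\beta|P_j|$, so $m\le52\gamma^2\rho^2$, a contradiction. ∎

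## 5 Comparing Prices

Theorem 5 used detection on non-Euclidean inputs, about which Definition 1 says nothing. We now do without it. The first task is to relate prices on different sets.

Let $E$ be a configuration consisting of two blobs with union $B$, and let $G\subseteq S_0\setminus B$ be nonempty. The input $[E;t,u,w]$ is obtained from $[E;t,u]$ by moving $G$ to a uniform distance from the rest of the reservoir, chosen so that the entire reservoir costs $w\in[0,\infty]$.

**Theorem 6.** Let $0<u<\infty$. The output $f[E;0,u,\infty]$ splits $B$ if $u<\tau(E)/\rho^2$, and keeps it whole if $u>\rho^2\tau(E)$.

*Proof.* In each of the next two observations, two positive finite parameters differ by a factor greater than $\rho$. We call them, and their components, *cheap* and *dear*.

(i) Consider $[E;t,\infty,w]$. *If $B$ is split when the cheap parameter is replaced by $0$, then it is split when the dear one is replaced by $0$.*

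Exactly one component of this input is split. Suppose $B$ is whole. Collapsing $B$ gives an ultrametric input, so the ratio forces the dear component to be split. Then the cheap one is whole, and collapsing it contradicts the premise. So $B$ is split, and the dear component is whole and may be collapsed.

(ii) Consider $[E;0,u,w]$. *If $B$ is split when the cheap parameter is replaced by $\infty$, then it is split when the dear one is replaced by $\infty$.*

This input has $k-2$ components, so one of $B$, $O$ and the reservoir is whole. Collapsing it leaves $k$ blobs, so the other two are split into their blobs. The whole one is not $B$, for otherwise raising the cheap parameter to $\infty$ would contradict the premise. It is not the dear one, for otherwise moving the blobs of $B$ infinitely far apart would violate the ratio. So both $B$ and the dear component are split, and the dear parameter may be raised to $\infty$.

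If $u<\tau(E)/\rho^2$, choose $t,w$ with $\rho^2u<\rho w<t<\tau(E)$, and apply (i) and then (ii). Conversely, suppose $f[E;0,u,\infty]$ splits $B$. For any $0<t<u/\rho^2$, choose $w$ with $\rho t<w<u/\rho$. Applying (ii) and then (i) gives $\tau(E)\ge t$. ∎

**Theorem 7.** Let the configuration $D$ consist of three blobs $B_1,B_2,B_3$, with $\tau(D_{B_1|B_2})\le p$. If $U,V$ partition one side of its cut and $D>0$ on $U\times V$, then $\tau(D_{U|V})\le\rho^4p$.

*Proof.* Otherwise choose $u$ with $\rho^2p<u<\tau(D_{U|V})/\rho^2$, and let $\Gamma=f[D;0,u]$.

If $O$ is whole, collapsing it shows that $B_1,B_2,B_3$ are clusters of $\Gamma$. Moving $B_3$ infinitely far away in $[D;0,u]$ gives the input $[D_{B_1|B_2};0,u,\infty]$, with $G=B_3$. There $B_1\cup B_2$ is split, contrary to Theorem 6.

If $O$ is split, Theorem 2(c) lets us raise $u$ to $\infty$. So the sides $U\cup V$ and $C'$ of the cut are clusters of $\Gamma$. In $[D;0,u]$, collapse each of $U,V,C'$ and move $C'$ infinitely far away. This gives $[D_{U|V};0,u,\infty]$, with $G=C'$. There $U\cup V$ is whole, again contrary to Theorem 6. ∎

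Fix an integer $\kappa\ge10\rho^6$. Theorems 7 and 3(c) yield three rules.

* **(R1)** In Theorem 7, if $D\ge\alpha>0$ on $U\times V$, then $\alpha\min(|U|,|V|)\le\kappa p$.
* **(R2)** In Theorem 7, if all distances from $B_3$ to $B_1\cup B_2$ exceed $\kappa p$, then $B_3$ is a side of the cut.
* **(R3)** Let any configuration $D$ have the cut $C|C'$, let $U,V$ partition $C$, and let $D>0$ on $U\times V$. Let $E$ consist of the blobs $V,C'$, with $E\ge D$ on $V\times C'$. Then $\tau(D_{U|V})\le\rho^4\tau(E)$, and hence $\min_{U\times V}D\le\kappa\,\tau(E)$.

Rule (R2) holds because, by (R1), no side meets both $B_3$ and its complement. For (R3), collapse each of $U,V,C'$, raise $D$ to $E$ on $V\times C'$, and raise it to positive values on $U\times C'$. The cut is unchanged and Theorem 7 applies.

## 6 From Wide Gaps to Consistency Alone

Detection forced $f$ to tolerate a few long distances inside a large cluster. We show that a bounded ratio forces the same behavior, although at first only for one point and in a set that $f$ chooses itself.

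**Theorem 8.** Let $0<\lambda\le1/\kappa$ and $y\in S_0$. Let $X,X'\subseteq S_0\setminus\{y\}$ be disjoint nonempty sets of equal size. There is a set $C$ with $y\in C\subseteq X\cup X'\cup\{y\}$ such that $C\setminus\{y\}$ differs from $X$ or from $X'$ in at most $1/\lambda$ points, and
$$p_C(W,\{y\},\lambda)\le\kappa|W|\lambda\qquad\text{for every nonempty }W\subseteq C\setminus\{y\}.$$

*Proof.* Let $D$ equal $\lambda$ inside $X$ and inside $X'$, equal $\sigma=6\rho\lambda$ between them, and equal $1$ on the pairs containing $y$. Let $C|C'$ be its cut, with $y\in C$. By symmetry, assume $|C\cap X|\ge|C\cap X'|$. Put $e=|C\cap X'|+|C'\cap X|$.

Collapse the four intersections of $X,X'$ with $C,C'$. The input stays ultrametric and the cut is unchanged. The cut costs at least $\sigma e/3=2\rho\lambda e$, whereas $X\cup\{y\}\,|\,X'$ costs at most $1+\lambda e$. Hence $2\rho\lambda e\le\rho(1+\lambda e)$, that is, $e\le1/\lambda$.

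Now apply (R3) to the original $D$, with $V=W$ and with $E=\sigma$ on $W\times C'$. By Theorem 3,
$$p_C(W,\{y\},\lambda)\le\tau(D_{(C\setminus W)|W})\le\rho^5|W|\sigma\le\kappa|W|\lambda.\qquad∎$$

**Theorem 9.** Let $y\in C\subseteq S_0$ and $\emptyset\ne W\subsetneq C\setminus\{y\}$.

(a) For $0<\lambda\le1$, we have $p_C(\{y\},W,\lambda/\kappa^2)\le p_C(W,\{y\},\lambda)$.

(b) If $p_C(\{y\},W,\alpha)\le p$ and $\alpha\le p$, then $p_{C\cup G}(\{y\},W,\alpha)\le\kappa^2|G|p$ for every nonempty $G\subseteq S_0\setminus C$.

*Proof.* (a) Put $U=C\setminus(W\cup\{y\})$. In the configuration on the left, raise the distances on $W\times U$ to $\lambda$. The two blobs $\{y\},U$ have price at most $\rho\lambda/\kappa^2<\lambda/\kappa$. By (R2), $W$ is a side of the cut. Now use both parts of Theorem 3(a).

(b) Add $G$ as a blob at distance $2\kappa p$ from all of $C$. The result dominates the configuration to be priced. By (R2), $G$ is a side of its cut, so its price is at most $2\rho\kappa|G|p$ by Theorem 3. ∎

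We need these bounds for many points $y$ in one set. Fix the following parameters, which depend on $\kappa$ only:
$$\beta=\kappa^{-7},\quad m=\kappa^{15},\quad\lambda=\kappa^{-20},\quad h=3m,\quad t_1=\lambda/\kappa^2,\quad r_1=6m+1/\lambda.$$
For $i=1,\dots,h$, put
$$\lambda_i=\frac{t_i}{4\kappa^3mr_i},\qquad\alpha_i=\frac{\lambda_i}{\kappa^2},\qquad t_{i+1}=\frac{\alpha_i}{2\kappa},\qquad r_{i+1}=2r_i+\frac1{\lambda_i}.$$
Finally, put $L=2r_{h+1}$.

Order $S_0$ linearly. Consider the statements "$p_C(\{y\},W,\alpha)\le p$", where $(\alpha,p)$ is $(\beta,\kappa^{-4})$ or one of the pairs $(\alpha_i,\kappa m\lambda_i)$. Color each set $C$ of at most $10L$ points by the list of true statements, naming $y$ and the points of $W$ by their ranks in $C$. The number of colors depends on $\kappa$ only.

By Ramsey's theorem [9], if $|S_0|$ is large enough in terms of $\kappa$, there is a set $T\subseteq S_0$ of $10L$ points in which any two subsets of equal size have the same color. Assume this and fix $T$. We refer to this property as *homogeneity*.

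The *type* of $y$ in $A$ is the pair $(a,b)$ counting the points of $A$ before and after $y$. Let $\mathcal B(c,r)$ be the set of types that differ from $c$ by at most $r$ in each coordinate.

**Theorem 10.** There are $\delta>0$ and a type $c$, with $\mathcal B(c,r_1)\subseteq[L/2,3L/2]^2$, for which the following holds. Let $W,Y$ be disjoint, with $W\cup Y\subsetneq A\subseteq T$, $1\le|W|\le m$ and $|Y|\le3m$. If the type in $A$ of every point of $Y$ lies in $\mathcal B(c,r_1-3m)$, then
$$p_A(W,Y,\delta)\le t_1.$$

*Proof.* Start from $c_{h+1}=(L,L)$ and construct $c_h,\dots,c_1$ in turn. Given $c_{i+1}$, choose $y,X,X'$ in $T$ so that $y$ has type $c_{i+1}$ in both $X\cup\{y\}$ and $X'\cup\{y\}$. Theorem 8, applied with $\lambda_i$, gives a set in which $y$ has some type $e_i\in\mathcal B(c_{i+1},1/\lambda_i)$. Put $c_i=e_i+(r_i,r_i)$. Then
$$e_i\in\mathcal B(c_i,r_i)\subseteq\mathcal B(c_{i+1},r_{i+1})\subseteq[L/2,3L/2]^2.$$
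In particular, $T$ is large enough for the next choice. Set $c=c_1$.

We claim that for $A\subseteq T$ and $W\subseteq A\setminus\{y\}$ with $1\le|W|\le m$,
$$p_A(\{y\},W,\alpha_i)\le t_i\quad\text{if the type of $y$ in $A$ lies in }\mathcal B(c_i,r_i). \tag{2}$$
Both coordinates of $e_i$ exceed $m$. So we can delete at most $4r_i$ points outside $W\cup\{y\}$ to give $y$ the type $e_i$. In the smaller set the price is at most $\kappa m\lambda_i$, by Theorems 8 and 9(a) and homogeneity. Restoring the deleted points by Theorem 9(b) gives (2). As the boxes are nested, (2) holds for all $i$ at once on $\mathcal B(c,r_1)$.

Let $\delta=t_{h+1}/(\kappa m)$ and $Y=\{y_1,\dots,y_j\}$. Put $Y_i=\{y_i,\dots,y_j\}$ and $A_i=A\setminus\{y_1,\dots,y_{i-1}\}$. We prove $p_{A_i}(W,Y_i,\delta)\le t_i$ by downward induction on $i$.

For $i=j+1$, the price is at most $\rho m\delta\le t_{j+1}$ by Theorem 3(b). For $i\le j$, take the configuration defining $p_{A_{i+1}}(W,Y_{i+1},\delta)$. Add $y_i$ at distance $1$ from $W$ and at distance $\alpha_i>\kappa t_{i+1}$ from the other points. By (R2), $\{y_i\}$ is a side of the cut. Therefore
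$$p_{A_i}(W,Y_i,\delta)\le p_{A_i}(\{y_i\},W,\alpha_i)\le t_i.$$
The last step is (2), which applies because fewer than $3m$ points have been deleted from $A$. ∎

This bound takes the place of detection in identifying a cut.

**Theorem 11.** Let a configuration $D$ on a subset of $T$ consist of blobs $\{x\},P,Z$, with all distances between blobs in $[\alpha,1]$, where $\alpha\ge\lambda$. Let $\tau(D_{\{x\}|Z})\le p$ and $\ell=\kappa p/\alpha$. Assume that

1. $D>\kappa p$ on $\{x\}\times P$;
2. $2\ell<|P|\le2m<|Z|$;
3. for each $Y\subseteq P\cup\{x\}$, the type in $Z\cup Y$ of every point of $Y$ lies in $\mathcal B(c,r_1-3m)$.

Then the cut of $D$ is $P\,|\,Z\cup\{x\}$.

*Proof.* If a side $C$ meets both $P$ and $Z$, apply (R1) to $C\cap P$ and $C\setminus P$. It gives $\min(|C\cap P|,|C\cap Z|)\le\ell$. So we can number the sides so that $Z'=Z\cap C_1$ and $P\cap C_2$ have at most $\ell<m$ points each.

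Suppose $Z'\ne\emptyset$, and put $Y=C_2\setminus Z$. Apply (R3) with $V=Z'$ and with $E$ the configuration defining $p_{Z\cup Y}(Z',Y,\delta)$. By Theorem 10, $\alpha\le\kappa t_1<\lambda$, a contradiction. Hence $Z\subseteq C_2$.

By (R1) and assumption 1, $x\notin C_1$. Collapsing $Z\cup\{x\}$ now leaves $k$ blobs in $[D;0,\infty]$, so $C_1=P$. ∎

We can now prove the main result.

**Theorem 12.** For every $\rho\ge1$ there is $n_0$ such that, for all $k\ge5$ and $n\ge n_0+2k$, no lower-bounded consistent $k$-clustering function on $n$ points has ratio $\rho$. In particular, no consistent function is a constant-factor approximation of Euclidean $k$-means.

*Proof.* Suppose $f$ is such a function, with $n_0$ large enough for $T$ to exist. Apply Theorem 8 with $\lambda$, choosing $y,X,X'$ in $T$ so that $y$ has type $c$ in both $X\cup\{y\}$ and $X'\cup\{y\}$. We obtain $C\subseteq T$ in which $y$ has a type $(a,b)\in\mathcal B(c,1/\lambda)$.

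We use Theorem 11 three times. Each time $|Z|\ge b\ge L/2>2m$, and the types in assumption 3 lie in
$$[a-m,a+2m]\times[b,b+3m]\subseteq\mathcal B(c,r_1-3m).$$

*Step 1: the price of one point in $C$.* Let $W$ consist of the $m$ immediate predecessors of $y$ in $C$, and let $Z=C\setminus(W\cup\{y\})$. Take the blobs $\{y\},W,Z$, with distance $1$ on $\{y\}\times W$, distance $\beta$ on $\{y\}\times Z$, and distance $\lambda$ on $W\times Z$.

Theorem 11 applies with $P=W$, $\alpha=\lambda$, $p=\rho\beta$ and $\ell=\rho\kappa^{14}<m/2$. So $W$ is a side of the cut, and
$$p_C(\{y\},W,\beta)\le p_C(W,\{y\},\lambda)\le\kappa m\lambda=\kappa^{-4}. \tag{3}$$

*Step 2: enlarging the set.* Let $x$ have type $(a+g,b)$ in a set $C^+\subseteq T$, where $m\le g\le2m$. Let $W$ now consist of the $m$ immediate predecessors of $x$ in $C^+$. We claim that
$$p_{C^+}(\{x\},W,\beta)\le\kappa^{-2}. \tag{4}$$
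Theorem 9(b) would lose a factor $g$ here, which is too much.

Let $G$ consist of the $g$ points immediately before $W$, and let $Z=C^+\setminus(G\cup\{x\})$. By (3) and homogeneity, $p_{Z\cup\{x\}}(\{x\},W,\beta)\le\kappa^{-4}$. To the configuration defining this price, add $G$ as a blob at distance $2\kappa^{-3}$ from $x$ and at distance $\alpha=3\kappa^{-3}/g$ from $Z$. The result dominates the configuration in (4), and $\lambda\le\alpha\le\beta$.

Theorem 11 applies with $P=G$, $p=\kappa^{-4}$ and $\ell=g/3$. So $G$ is a side of the cut. Across the cut, our configuration agrees with the ultrametric in which $G,Z$ are blobs at distance $\alpha$ and $x$ is at distance $2\kappa^{-3}$ from both. By Theorem 3, its price is at most
$$\rho(g\alpha+2\kappa^{-3})=5\rho\kappa^{-3}\le\kappa^{-2}.$$
This proves (4).

*Step 3: peeling.* Choose $A\subseteq T$ consisting, in order, of $a+m$ points, then $x_1,\dots,x_m$, then $b$ further points. Let $Z_0=A\setminus\{x_1,\dots,x_m\}$.

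In $C^+=Z_0\cup R_i$, the point $x_i$ has type $(a+m+i-1,b)$, and its $m$ immediate predecessors include $R_{i-1}$. By (4) and monotonicity, $p_{C^+}(\{x_i\},R_{i-1},\beta)\le\kappa^{-2}$. So Theorem 11 applies to the $i$-th peeling configuration, with $\alpha=\beta$, $p=\kappa^{-2}$ and $\ell=\kappa^6$, whenever $|P_i|\ge\kappa^7$.

Take $j$ with $|P_j|=\kappa^7$. Theorems 4 and 3 give
$$\frac{\kappa^8}{2\rho}=\frac{m\beta}{2\rho}\le p_A(P_j,R_j,\beta)\le p_A(P_j,\emptyset,1)\le\rho\kappa^7.$$
Thus $\kappa\le2\rho^2$, contrary to the choice of $\kappa$. ∎

The theorem extends to $k$-median, and more generally to the cost $\sum_{C}\min_{v\in C}\sum_{x\in C}d(x,v)^z$ for any $z>0$. Put $D=d^z$, which does not affect consistency. If $d$ is ultrametric, then $D$ satisfies the triangle inequality, so this cost lies between $Q(\Gamma,D)$ and $2Q(\Gamma,D)$.

## 7 Conclusions

The agreement between $k$-means and consistency found in [7] cannot be extended to all data, even with an arbitrary constant loss in cost and even for lower-bounded consistency. A function that keeps the detection of variational separation loses a factor $\Omega(\sqrt n)$. Without that requirement, the best ratio of a consistent function is at most $\sqrt{kn}$ and tends to infinity with $n$.

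We have not determined its rate of growth. Because of Ramsey's theorem, the lower bound in Theorem 12 grows extremely slowly. The proofs also need five clusters, a deterministic function, and transformations that leave Euclidean space, as Kleinberg's axiom allows. They do not cover $k\le4$, or consistency required only between Euclidean datasets.
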